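\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\kP}{\mathcal P}
\newcommand{\kS}{\mathcal S}
\newcommand{\kF}{\mathcal F}
\newcommand{\kM}{\mathcal M}
\newcommand{\kI}{\mathcal I}
\newcommand{\kC}{\mathcal C}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Phase diagram and fluctuations of the attractive cubic Ising model on hypergraphs of large degree with any spectral gap}
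\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the Ising model with three body coupling $K$, two body coupling $J$ and field $h$ on a regular weighted hypergraph, in the attractive range $2|K|\le J\le R$. We assume that the random walk on the hypergraph has a spectral gap, however small, that its transition probabilities are at most $1/D$, and that every vertex has at most $D^2$ neighbours. We prove that, once $D$ exceeds a constant depending only on $R$ and the gap, every thermodynamic limit has a phase diagram of mean field type. The magnetization jumps on exactly one surface, this surface ends on a critical curve with exponents $1/2$ and $3$, and the susceptibility is finite elsewhere. The fluctuations are Gaussian in each noncritical phase. At the finite volume critical point they have order $N^{-1/4}$ and a quartic limit law. The degrees may stay bounded, and no symmetry, quasirandomness or tree structure is required.
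\end{abstract}

\section{Introduction}
Mean field theory predicts that a ferromagnet has a single line of first order transitions, which stops at a critical point with a quartic Landau potential. For pair interactions, spin flip symmetry places this line at zero field, and the Lee--Yang theorem excludes any other. A three body term removes both tools. One then has to find the transition, prove that it is the only one, and tune two parameters to reach its endpoint.

On the complete hypergraph this has been done. Contucci, Mingione and Osabutey \cite{CMO} treated zero field. Can and Dang \cite{CD} classified the phases for all $(K,J,h)$ and deduced the limit laws from the results of Can and R\"ollin \cite{CR}. On other interaction structures, the leading order of the free energy is given by a variational formula under mean field conditions \cite{BM,MSW}. At a fixed degree such a formula has an error of volume order, so it cannot count transitions or detect a critical point.

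Finer results are known in several settings. For pair interactions, Deb and Mukherjee \cite{DM} obtained the Curie--Weiss limit laws on well connected regular graphs of degree much larger than $\sqrt N\log N$. On sparse random graphs, where the local tree structure is available, critical exponents were found in \cite{DGH} and critical limit laws by Prodromidis and Sly \cite{PS}. Montanari and Ren \cite{MR} studied the free energy of sparse pair models under a spectral condition. For the edge--triangle random graph, a cubic model of diverging degree, critical fluctuations were obtained in \cite{LSSX,MZ}. At finite range and without symmetry, Lebowitz, Mazel and Presutti \cite{LMP} proved coexistence in a model of Kac type, away from its critical point.

We show that in the attractive range the whole diagram of \cite{CD}, including the critical curve, follows from large degree and a spectral gap. The gap may be arbitrarily small. The interaction therefore need not be close to the mean field one in operator norm or in cut norm, and it may contain small dense clusters that support metastable droplets.

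\paragraph{The model and free energy.}
A regular weighted hypergraph $G$ on $\{1,\dots,N\}$ is a symmetric array $a_{ijk}\ge0$, vanishing when two indices coincide, with $\sum_{j,k}a_{ijk}=1$ for all $i$. The matrix $P_{ij}=\sum_ka_{ijk}$ is symmetric and stochastic. Vertices $i,j$ are neighbours if $P_{ij}>0$, and distances refer to this relation. We call $G$ a \emph{$(\lambda,D)$-expander} if
\begin{enumerate}
\item[(E1)] the second largest eigenvalue of $P$ is at most $\lambda$;
\item[(E2)] $P_{ij}\le1/D$ for all $i,j$, and every vertex has at most $D^2$ neighbours.
\end{enumerate}
Note that $N\ge D$. For $\theta=(K,J,h)$ and $\sigma\in\{-1,1\}^N$, put
\[
H(\sigma)=\frac K3\sum_{i,j,k}a_{ijk}\sigma_i\sigma_j\sigma_k+\frac J2\sum_{i,j}P_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i .
\]
The Gibbs measure is $\mu=e^H/Z$, the pressure is $p_N=N^{-1}\log Z$, and the magnetization is $m_N=N^{-1}\sum_i\sigma_i$. We work in the attractive region
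\[
\kP_R=\{(K,J,h):2|K|\le J\le R,\ h\in\R\}.
\]

For example, take a $d$-regular $3$-uniform hypergraph in which two edges share at most one vertex, and set $a_{ijk}=1/(2d)$ on edges. Then (E2) holds with $D=2d$. Another example is obtained from any regular family of bounded degree satisfying (E1), by replacing each vertex with a large fixed number of copies. The boundary $J=2K$ is the lattice gas with a pure three body attraction.

\paragraph{Main result: the full phase diagram.}
We first recall the mean field picture. Let
\[
u(m)=\tfrac K3m^3+\tfrac J2m^2+hm,\qquad I(m)=\tfrac{1-m}2\log\tfrac{1-m}2+\tfrac{1+m}2\log\tfrac{1+m}2,
\]
and put $\phi=u-I$ and $\tau(K)=\min_{|m|<1}\{(1-m^2)^{-1}-2Km\}$. The following is \cite[Theorem~1.1 and Section~2]{CD} for $K>0$. It extends to $K<0$ by symmetry and is classical for $K=0$.
\begin{itemize}
\item For $J>\tau(K)$ there is exactly one field at which $\phi$ has two global maximizers, and $\phi''<0$ at both. These parameters form a surface $\kS$.
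\item For $J=\tau(K)$ there is exactly one field at which the unique maximizer $m_*$ satisfies $\phi''(m_*)=\phi'''(m_*)=0$. These parameters form a curve $\gamma$.
\item For all other parameters the maximizer is unique, and $\phi''<0$ there.
\end{itemize}
Moreover, $\phi^{(4)}\le-2$ on $(-1,1)$. The curve $\gamma$ lies in the attractive region for $|K|\le27/64$.

The functions $p_N$ are uniformly Lipschitz, so they converge on $\R^3$ along a subsequence of any sequence of hypergraphs. Our result describes every such limit.

\begin{theorem}[Phase diagram on expanders]\label{main}
For $\lambda<1$, $R\ge2$ and $\eps_0>0$ there is $D_0$ with the following property. Let $G_N$ be $(\lambda,D_N)$-expanders with $D_N\ge D_0$, and let $N\to\infty$ along a sequence on which $p_N\to p$. There are a $C^1$ function $\tau_\infty$ on $[-R/2,R/2]$ and a continuous function $S_\infty$ on $\{\max(2|K|,\tau_\infty(K))\le J\le R\}$ such that the sets
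\begin{align*}
\kS_\infty&=\{(K,J,h)\in\kP_R:J>\tau_\infty(K),\ h=S_\infty(K,J)\},\\
\gamma_\infty&=\{(K,J,h)\in\kP_R:J=\tau_\infty(K),\ h=S_\infty(K,J)\}
\end{align*}
classify the points $(K,J,h)\in\kP_R$ as follows.
\begin{enumerate}
\item[(a)] \emph{Coexistence.} On $\kS_\infty$, the left and right derivatives $m_1,m_2$ of $p$ in $h$ satisfy $m_1<m_2$.
\item[(b)] \emph{Criticality.} On $\gamma_\infty$, the derivative $m(h')=\partial_hp(K,J,h')$ exists for all $h'$, and for some $c_*<0$,
\[
h'-h\sim4|c_*|\,(m(h')-m(h))^3\qquad(h'\to h).
\]
As $J'\downarrow J$, the jump $m_2-m_1$ over $(K,J')$ has exact order $(J'-J)^{1/2}$.
\item[(c)] \emph{Regular single phase.} At every other point, $h'\mapsto\partial_hp(K,J,h')$ exists and is bi-Lipschitz near $h$.
\end{enumerate}
Furthermore, $\overline{\kS_\infty}=\kS_\infty\cup\gamma_\infty$. This set lies within distance $\eps_0$ of $\kS\cup\gamma$, and $|\tau_\infty-\tau|<\eps_0$.
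\end{theorem}

Assumption (E1) cannot be dropped, since disjoint copies of one finite hypergraph have an analytic limiting pressure. We make no claim for $J<2|K|$, and we do not compute $D_0$.

\paragraph{Fluctuations of the magnetization.}
All three mean field limit laws persist. The fluctuations are Gaussian of order $N^{-1/2}$ in the regular region and in each coexisting phase. Each point of $\gamma_\infty$ is a limit of finite volume critical points, at which the centred magnetization, multiplied by $N^{1/4}$, converges to the density proportional to $e^{c_*x^4}$. We use finite volume critical points because no rate is assumed in $p_N\to p$. The precise statement is Theorem~\ref{fluct}.

\paragraph{Proof strategy and organization.}
Section~\ref{sec:phase} proves Theorem~\ref{main} by two separate arguments.

Away from $\gamma$, the difficulty is to control rare droplets. We condition on a noisy copy of the spins, a device used for mean field approximations in \cite{El,JKR}, and prove a Peierls estimate in the spirit of \cite{LMP}. This fixes the mean of every spin under every sparse conditioning. For a cubic Hamiltonian, the difference of two replicas has only pair interactions. The cluster representation of Chayes, Machta and Redner \cite{CMR} therefore applies, and we show that it is subcritical.

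Near $\gamma$, we construct a Landau potential for $G$ that is close to $\phi$ together with several derivatives. We stabilize the magnetization by a quadratic penalty and run Glauber dynamics. The expected magnetization converges at an exponential rate set by the gap, while its parameter derivatives grow at an arbitrarily small rate. Interpolation then gives smoothness uniformly in $N$. The same comparison of rates governs the smoothness of invariant manifolds \cite{HPS}.

Section~\ref{sec:fluct} proves the limit laws.

\paragraph{Notation.}
For $x\in\R^N$, $|x|$ is the Euclidean norm and $\bar x$ the average. The matrix $\Pi$ has all entries $1/N$, and matrix inequalities are entrywise. We regard $H$ as a multi-affine function on $\R^N$, with gradient and Hessian
\[
\ell_i(x)=K\sum_{j,k}a_{ijk}x_jx_k+J(Px)_i+h,\qquad W_{ij}(x)=\sum_ka_{ijk}(J+2Kx_k).
\]
For functions of the spins, $\partial_if$ is half the difference between the values at $\sigma_i=1$ and $\sigma_i=-1$. We write $\sigma^E$ for $\sigma$ flipped on a set $E$. Constants $c,C>0$ never depend on $G$, $N$ or $D$.

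\section{The phase diagram}\label{sec:phase}
Fix $\theta_0\in\kP_R$. Unless a parameter is indicated, $u$, $\phi$ and
\[
\kF(x)=H(x)-\sum_iI(x_i),\qquad x\in[-1,1]^N,
\]
are evaluated at $\theta_0$, whereas Gibbs measures are taken at a nearby $\theta$. In Sections~\ref{sec:var} and~\ref{sec:nondeg}, $o(1)$ denotes a quantity that tends to zero as $D\to\infty$ and $\theta\to\theta_0$, uniformly over $(\lambda,D)$-expanders, vertices and conditionings.

\subsection{Stability of the variational problem}\label{sec:var}
Let $\kM$ be the set of global maximizers of $\phi$, and let $\phi_*=\max\phi$.

\begin{lemma}\label{stab}
We have $N\phi_*-\kF(x)\ge cN\dist(\bar x,\kM)^4$. If $\theta_0\notin\gamma$, then
\begin{equation}\label{coer}
N\phi_*-\kF(x)\ge c\min_{m\in\kM}|x-m\one|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Regularity and the factorization of $x_i^3+x_j^3+x_k^3-3x_ix_jx_k$ give
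\[
\kF(x)=\sum_i\phi(x_i)-\frac14\sum_{i,j,k}a_{ijk}(x_i-x_j)^2\,u''\Big(\frac{x_i+x_j+x_k}3\Big).
\]
Attractiveness means that $u''\ge0$ on $[-1,1]$. If $\kM=\{m\}$, both claims follow, because $\phi_*-\phi(y)$ is at least $c(y-m)^2$ off $\gamma$ and at least $c(y-m)^4$ on $\gamma$.

Suppose $\kM=\{m_1,m_2\}$, so that $J>0$. Let $\tilde x_i$ be the projection of $x_i$ on $[m_1,m_2]$. If $\tilde x_i\ne\tilde x_j$, the argument of $u''$ lies in $[(m_1-2)/3,(m_2+2)/3]$, where $u''\ge c$. By (E1),
\[
N\phi_*-\kF(x)\ge c\sum_i\dist(x_i,\kM)^2+c|\tilde x-\Pi\tilde x|^2 .
\]
Since $|x_i-\tilde x_i|\le\dist(x_i,\kM)$, the right side controls $|x-\Pi x|^2$, and hence also $N\dist(\bar x,\kM)^2$. This proves \eqref{coer}, which implies the first claim.
\end{proof}

Call a vertex set $V$ \emph{sparse} if every vertex has at most $2\sqrt D$ neighbours in $V$. Then $P\one_V\le2D^{-1/2}$ and $|V|\le2ND^{-1/2}$. Fix a smooth function $\psi$ and prescribe the spins on a sparse set $V$. Let $\sigma$ have law $e^{H+N\psi(m_N)}/Z'$ on the configurations with these values.

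Put $\eta=D^{-1/12}$. Given $\sigma$, let $\omega_j\in\{-1,1\}$ be independent with means $\eta\sigma_j$. Write $\langle\cdot\rangle$ for expectation given $\omega$. It is again a Gibbs expectation, with additional fields $\omega_j\atanh\eta$. Define
\begin{gather*}
x_j=\langle\sigma_j\rangle,\qquad \rho=\langle|m_N-\bar x|\rangle,\\
\varphi_j=\big(|\ell_j(\omega/\eta)-\ell_j(\sigma)|-\eta\big)_+^2,\qquad \beta_j=\langle\varphi_j\rangle^{1/2}.
\end{gather*}
Given $\sigma$, the variable $\ell_j(\omega/\eta)$ has mean $\ell_j(\sigma)$, and flipping $\omega_k$ changes it by at most $C\eta^{-2}P_{jk}$. The bounded differences inequality, and comparison of $m_N$ with $\bar\omega/\eta$, give
\begin{equation}\label{noise}
\E[\varphi_j\mid\sigma]\le Ce^{-c\sqrt D},\qquad \E\rho\le\frac2{\eta\sqrt N}=o(1).
\end{equation}
Also $\langle|\ell_j-\langle\ell_j\rangle|\rangle\le2\eta+2\beta_j$. For $j\notin V$, the mean of $\sigma_j$ given $\omega$ and the other spins is $\tanh(\ell_j(\sigma)+\psi'(m_N)+o(1))$. Hence, if $|f|\le1$ and $f$ does not depend on $\sigma_j$,
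\begin{equation}\label{factor}
|\langle\sigma_jf\rangle-x_j\langle f\rangle|\le C(\beta_j+\rho)+o(1).
\end{equation}
This is trivially true for $j\in V$ as well. Applying it to the monomials of $\ell_j$ yields
\begin{equation}\label{mfeq}
|x_j-\tanh(\ell_j(x)+\psi'(\bar x))|\le C(\beta_j+(P\beta)_j+\rho)+o(1),\qquad j\notin V.
\end{equation}

\begin{lemma}\label{free}
If $\psi(m)=0$ for some $m\in\kM$, then
\[
N\phi_*-o(N)\le\log Z'\le\E[\kF(x)+N\psi(\bar x)]+o(N).
\]
\end{lemma}
\begin{proof}
For the lower bound, use the product measure with mean $m$ off $V$ in the Gibbs variational principle. For the upper bound, $\log Z'$ equals $\E\langle H+N\psi(m_N)\rangle$ plus the entropy of $\sigma$. The first term is $\E[H(x)+N\psi(\bar x)]+o(N)$ by \eqref{noise} and \eqref{factor}. The entropy of $\sigma$ given $\omega$ is at most $-\E\sum_jI(x_j)$, and their mutual information is at most $N\eta^2$.
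\end{proof}

Take $V=\varnothing$ and $0\le\psi\le c\dist(\cdot,\kM)^4$, with $\psi>0$ off $\kM$. The two lemmas show that for every $\delta>0$ there is $c_\delta>0$ such that
\begin{equation}\label{conc}
\sum_{\sigma:\ \dist(m_N,\kM)\ge\delta}e^{H(\sigma)}\le e^{N(\phi_*-c_\delta+o(1))},\qquad Z=e^{N(\phi_*+o(1))}.
\end{equation}

\subsection{The nondegenerate phases}\label{sec:nondeg}
Let $\theta_0\notin\gamma$ and $m\in\kM$. If $\kM=\{m\}$, take $\psi=0$ and $\delta=2$. If $\kM=\{m_1,m_2\}$, take $\delta=(m_2-m_1)/10$ and a smooth $\psi\le0$ that vanishes on $[m-2\delta,m+2\delta]$ and equals $-1$ within $\delta$ of the other maximizer. Define the phase
\[
\mu^m=e^{H+N\psi(m_N)}/Z^m .
\]
By Lemma~\ref{free} and \eqref{conc}, $\log Z^m=N(\phi_*+o(1))$. Moreover, for $D$ large and $\theta$ near $\theta_0$,
\begin{equation}\label{phases}
\mu^m(|m_N-m|\ge\delta)\le e^{-cN},\qquad Z=(1+O(e^{-cN}))\sum_{m\in\kM}Z^m .
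\end{equation}
Nondegeneracy says that $\vartheta:=(1-m^2)u''(m)<1$. Put $\vartheta'=(1+\vartheta)/2$.

\begin{proposition}[Sparse conditioning]\label{local}
If $V$ is sparse and $i\notin V$, then $\mu^m(\sigma_i\mid\sigma_V)=m+o(1)$, whatever the values $\sigma_V$.
\end{proposition}
\begin{proof}
We use the noisy copy above. Since $\psi\le0$, Lemma~\ref{free} and \eqref{coer} show that, with probability $1-o(1)$,
\begin{equation}\label{global}
|x-m\one|^2=o(N),\qquad\rho=o(1).
\end{equation}
The other maximizer is excluded because $\psi=-1$ near it. Fix a small $\eps>0$. It suffices to prove that $\PP(|x_i-m|>\eps)=o(1)$. Assume \eqref{global} and $|x_i-m|>\eps$. Let $\Delta$ be the component of $i$ in $\{j\notin V:|x_j-m|>\eps\}$. Then $|\Delta|=o(N)$.

\emph{Step 1: removing the droplet increases $\kF$.} Set $x'_j=m+\vartheta'\eps\operatorname{sgn}(x_j-m)$ on $\Delta$, and $x'=x$ elsewhere. We claim that
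\begin{equation}\label{gain}
\kF(x')-\kF(x)\ge(c\eps^2-o(1))|\Delta| .
\end{equation}
In both vectors, replace by $m$ every coordinate outside $\Delta$ that differs from $m$ by more than $\eps$. Those adjacent to $\Delta$ lie in $V$, so the left side changes by $o(|\Delta|)$. For this step we may thus assume that $|x'_j-m|\le\eps$ for all $j$.

Let $z=x-x'$ and $\mathcal R(y)=\kF(y+z)-\kF(y)-\nabla\kF(y)\cdot z$. For $j\in\Delta$ we have $|z_j|\ge(1-\vartheta')\eps$ and
\[
\operatorname{sgn}(z_j)\,\partial_j\kF(x')\le u''(m)\eps-\frac{\vartheta'\eps}{1-m^2}+C\eps^2\le-c\eps .
\]
It remains to see that $\mathcal R(x')\le0$. The point $m\one+z$ lies in the cube, and $\nabla\kF(m\one)=0$. As $|\Delta|=o(N)$, \eqref{coer} gives $\mathcal R(m\one)\le-c|z|^2$. The energy parts of $\mathcal R(x')$ and $\mathcal R(m\one)$ differ by at most $|K|\eps|z|^2$. The function
\[
(y,y')\mapsto\frac{I(y')-I(y)-I'(y)(y'-y)}{(y'-y)^2}
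\]
is uniformly continuous for $y$ near $m$ and $y'\in[-1,1]$. So the entropy parts differ by an arbitrarily small multiple of $|z|^2$ when $\eps$ is small. This proves \eqref{gain}. From now on constants may depend on $\eps$.

\emph{Step 2: a droplet requires large observation errors.} Modify the measure $\langle\cdot\rangle$ by resampling the spins of $\Delta$ independently with means $x'_j$. By the Gibbs variational principle, this cannot increase energy plus entropy.

The entropy increases by at least $\sum_{j\in\Delta}(I(x_j)-I(x'_j))$. The monomials of $H$ meeting $\Delta$ can be factorized by \eqref{factor}. The additional fields contribute $o(|\Delta|)$. So does $N\psi(m_N)$: it changes by at most $C|\Delta|$, and only if $|m_N-m|\ge\delta$, which has conditional probability $o(1)$. Therefore \eqref{gain} gives $|\Delta|\le C\sum_{j\in\Delta}(\beta_j+(P\beta)_j)$. By Cauchy--Schwarz,
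\begin{equation}\label{size}
|\Delta|\le C\sum_{j:\ \dist(j,\Delta)\le1}\beta_j^2 .
\end{equation}

For $j\in\Delta$ we have $|\tanh\ell_j(x)-m|\le\vartheta'\eps+C(P\one_\Delta)_j+o(1)$. Since $\psi'(\bar x)=0$ and $|x_j-m|>\eps$, \eqref{mfeq} implies
\begin{equation}\label{fat}
c\le(P\one_\Delta)_j+\beta_j^2+\sum_kP_{jk}\beta_k^2 .
\end{equation}
Let $X\ni i$ be a maximal subset of $\Delta$ with mutual distances at least $3$. Let $X^+$ be the set of vertices within distance $3$ of $X$. The neighbourhoods of the points of $X$ are disjoint, and $DP_{jk}\le1$. Summing \eqref{fat} over $X$ and using \eqref{size}, we obtain
\begin{equation}\label{cost}
\langle\Sigma_X\rangle\ge cD|X|,\qquad\text{where }\ \Sigma_X=\sum_{j\in X^+}\varphi_j+D\sum_{j\in X}\varphi_j .
\end{equation}

\emph{Step 3: the union bound.} The set $X$ is connected by steps of length at most $5$, and a ball of radius $5$ has at most $D^{11}$ vertices. So there are at most $(eD^{11})^n$ candidates for $X$ of size $n$. Fix one of them, and fix $\sigma$. Convexity of $y\mapsto(|y|-\eta)_+^2$ gives
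\[
\Sigma_X(\omega)-\Sigma_X(\omega^k)\le C\eta^{-2}\Big(\sum_{j\in X^+}P_{jk}\sqrt{\varphi_j}+D\sum_{j\in X}P_{jk}\sqrt{\varphi_j}\Big).
\]
Use that $P$ is an $\ell^2$ contraction for the first sum. For the second, use disjointness and $\sum_kP_{jk}^2\le1/D$. This gives
\[
\sum_k(\Sigma_X(\omega)-\Sigma_X(\omega^k))_+^2\le b\,\Sigma_X(\omega),\qquad b=C\eta^{-4}.
\]
A function of independent signs with this property satisfies $\log\E e^{\Sigma_X/(2b)}\le\E\Sigma_X/b$; see \cite[Theorem~5]{BLM}. By \eqref{noise}, the right side is at most $|X|$. Averaging over $\sigma$ and applying Jensen's inequality, we see that \eqref{cost} has probability at most $\exp(|X|-cD^{2/3}|X|)$. The sum over all candidates is $o(1)$.
\end{proof}

Now let $\theta\in\kP_R$, and let $\sigma,\sigma'$ be independent with law $\mu^m$. Put $q=(\sigma+\sigma')/2$ and $s=(\sigma-\sigma')/2$. Because $H$ is cubic,
\[
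H(\sigma)+H(\sigma')=2H(q)+\sum_{i,j}W_{ij}(q)s_is_j .
\]
For each $a_{ijk}>0$, introduce a bond between $i$ and $j$ with \emph{witness} $k$. Given the spins, open these bonds independently with probabilities
\[
\big(1-e^{-4a_{ijk}(J+2Kq_k)}\big)\one\{s_i=s_j\ne0\}.
\]
This is the Edwards--Sokal coupling for $s$. Reversing $s$ on an open cluster preserves the joint weight of spins and bonds, apart from the factor $e^{N\psi(\bar q+\bar s)+N\psi(\bar q-\bar s)}$. Let $\kC_i$ be the cluster of $i$.

\begin{proposition}[Finite susceptibility]\label{susc}
For $D$ large and $\theta\in\kP_R$ near $\theta_0$, the variables $|\kC_i|$ are uniformly integrable over $G$, $\theta$ and $i$, and
\[
c\le N\Var_{\mu^m}(m_N)\le C .
\]
\end{proposition}
\begin{proof}
We count paths, with shortcuts that keep the revealed set sparse. Let $L=\lceil\sqrt D\rceil$. A \emph{trail} from $i$ is a finite sequence of steps and jumps obeying these rules.
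\begin{itemize}
\item A step follows a bond not used before, and reveals its arrival vertex and its witness.
\item A vertex is \emph{saturated} once $L$ of its neighbours are revealed. If a step saturates new vertices, the least of them is called a \emph{centre}. The trail then jumps to some vertex within distance $5$ of this centre. There are no other jumps.
\item All vertices revealed after a jump are at distance at least $5$ from its centre.
\end{itemize}
Vertices saturated at the same step are within distance $3$ of each other, so none of their neighbours is revealed later. Hence every vertex has at most $L+1$ revealed neighbours. Distinct centres have disjoint neighbourhoods, so a trail with $n$ steps has at most $2n/L$ jumps.

Call a trail \emph{good} if its bonds are open and $s$ takes the same value $s_*\in\{-1,1\}$ at all arrival vertices. Every $j\in\kC_i$ is the end of a good trail. To see this, follow an open self-avoiding path from $i$ to $j$, and at each centre jump to the last vertex of the path within distance $5$ of it.

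Fix $s_*$. The probability that a trail is good with this sign is at most the expectation of the product, over its steps $j\to j'$ with witness $k$, of
\[
4a_{jj'k}(J+2Kq_k)\one\{s_{j'}=s_*\}.
\]
Condition on both replicas on the set $V$ revealed before a given step. If $j',k\notin V$, apply Proposition~\ref{local} to $V$ and to $V\cup\{j'\}$. The conditional expectation of the factor is
\[
4a_{jj'k}\Big((J+2Km)\frac{1-m^2}4+o(1)\Big)=a_{jj'k}(\vartheta+o(1)).
\]
The other pairs $(j',k)$ contribute at most $C(P\one_V)_j=o(1)$ in total.

Give each jump the weight $D^{-11}$. By induction on $n$, the expected total weight of good trails with $n$ steps is at most $2(\vartheta+o(1))^n$. Their expected number is therefore at most
\[
2(\vartheta+o(1))^nD^{22n/L}\le2(\vartheta')^n .
\]
For fixed $n$, the number of ends of good trails with at most $n$ steps has a uniformly bounded second moment. Indeed, if $L\le2n$, then $D$ is bounded and so is this number. If $L>2n$, there are no jumps, and the bonds are dominated by independent ones of bounded total intensity at each vertex. Uniform integrability follows.

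Next, $N\Var_{\mu^m}(m_N)=2N^{-1}\sum_i\E[s_i\sum_js_j]$. Let $\mathcal E_i$ be the event that both magnetizations are within $2\delta$ of $m$, before and after reversing $s$ on $\kC_i$. The reversal is a measure preserving involution of $\mathcal E_i$, and it changes the sign of $s_i\sum_{j\notin\kC_i}s_j$. By \eqref{phases} and Markov's inequality,
\[
\E\Big[s_i\sum_js_j\Big]\le\E|\kC_i|+N\PP(\mathcal E_i^c)\le(1+2/\delta)\E|\kC_i|+2Ne^{-cN}\le C.
\]

For the lower bound, let $g_j$ be the mean of $\sigma_j$ given the other spins, and let $Y=\sum_j(\sigma_j-g_j)$. For every $f$ we have $\Cov(f,Y)=\sum_j\E[(1-g_j^2)\partial_jf]$. Hence $\Cov(m_N,Y)\ge c$. Since $|\partial_jY|\le C$, also $\Var Y\le CN$. Cauchy--Schwarz finishes the proof.
\end{proof}

The same conclusions hold with $\psi=0$ whenever $|h|\ge R'$, for some $R'=R'(R)$ and one lower bound on $D$; the constant $c$ is then locally uniform in $h$. In this case the conditional probability that $s_{j'}\ne0$ is so small that each step contributes at most $1/2$, and Proposition~\ref{local} is not needed.

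\subsection{The Landau potential near the critical curve}
Let $\theta_0=(K_0,J_0,h_0)\in\gamma\cap\kP_R$, with maximizer $m_*$. Here $\theta$ ranges over a full neighbourhood of $\theta_0$ in $\R^3$. Define
\[
\nu_\theta\propto\exp\Big(H-\frac N2(m_N-m_*)^2\Big).
\]
Its Glauber semigroup $Q_t$ has generator $\sum_k(g_k-\sigma_k)\partial_k$, where
\[
g_k(\sigma)=\tanh\Big(\ell_k(\sigma)-\frac1N\sum_{j\ne k}\sigma_j+m_*\Big).
\]
Spin $k$ flips at rate $c_k=(1-\sigma_kg_k)/2\ge c$. The corresponding deterministic flow on $[-1,1]^N$ is
\begin{equation}\label{ode}
\dot x_k=g^\circ_k-x_k,\qquad g_k^\circ=\tanh(\ell_k(x)-\bar x+m_*).
\end{equation}
Its Jacobian $\Phi_t$ solves $\dot\Phi_t=A^\circ(t)\Phi_t$ with $\Phi_0=\Id$, where
\[
A^\circ_{ji}=(1-(g_j^\circ)^2)(W_{ji}(x)-1/N)-\delta_{ji}.
\]
Put $B=(P+\Pi)/2$ and $\kappa=\frac14\min(1-\lambda,1-m_*^2)$.

\begin{lemma}[The deterministic flow]\label{flow}
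For $0<\eps\le\kappa$ there are a cube $U$ centred at $\theta_0$ and a constant $C_\eps$, both independent of $G$, such that for all $\theta\in U$ and all initial points,
\[
\|\Phi_t\|_{2\to2}\le C_\eps e^{-3\kappa t},\qquad|(\Phi_t)_{ji}|\le(\Gamma_t)_{ji}.
\]
Here the matrix $\Gamma_t$ does not depend on the initial point, and its row sums are at most $C_\eps e^{2\eps t}$.
\end{lemma}
\begin{proof}
First take $\theta=\theta_0$. Given a solution $x(t)$, let $y^\pm$ solve
\[
\dot y=g-y,\qquad g=\tanh(u'(y)-\bar x(t)+m_*),\qquad y^\pm(0)=\pm1 .
\]
Each $\ell_k$ is nondecreasing on the cube, and $\ell_k(y\one)=u'(y)$. By comparison, $y^-\le x_k\le y^+$. For $t\ge1$, the $y^\pm$ stay in a fixed compact part of $(-1,1)$. The velocity of $\atanh y$ is $(g-y)/(1-y^2)$, and
\[
\partial_y\frac{g-y}{1-y^2}=\frac{1-g^2}{1-y^2}\,\phi''(y)-\frac{(g-y)^2}{(1-y^2)^2}\le-c(y-m_*)^2 .
\]
So $w=\atanh y^+-\atanh y^-$ satisfies $\dot w\le-cw^3$ for $t\ge1$. Next,
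\[
\dot{\bar x}=\tanh(u'(\bar x)-\bar x+m_*)-\bar x+O(w).
\]
The main term has the sign of $\phi'(\bar x)-(\bar x-m_*)$, which is that of $m_*-\bar x$. Thus $\max_k|x_k(t)-m_*|\to0$, uniformly in $G$ and $x(0)$.

At $\theta_0$ and $x=m_*\one$, the matrix $A^\circ$ equals $A_*=P-\Id-(1-m_*^2)\Pi$. Use continuous dependence on $\theta$ over a fixed time interval, and then the flow property. This gives $T_0$ and $U$ such that $|A^\circ(t)-A_*|\le\eps B$ entrywise for $t\ge T_0$ and $\theta\in U$. At all times, $|A^\circ+\Id|\le CB$. Finally,
\[
\|e^{tA_*}\|_{2\to2}\le e^{-4\kappa t},\qquad|e^{tA_*}|\le e^{t(P-\Id)}+\Pi ,
\]
and the last matrix has row sums $2$. Expanding around $e^{tA_*}$ by Duhamel's formula after time $T_0$ gives both bounds.
\end{proof}

We next differentiate the random dynamics. For a tuple $\bi=(i_1,\dots,i_l)$, put $\partial_\bi=\partial_{i_1}\cdots\partial_{i_l}$, which vanishes if an index repeats. Let $\bi[r\to j]$ be $\bi$ with $i_r$ replaced by $j$, and put $A_{ji}=\partial_i(g_j-\sigma_j)$. The discrete Leibniz rule reads
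\[
\partial_E(f_1f_2)(\sigma)=\sum_{E'\subset E}(\partial_{E'}f_1)(\sigma^{E\setminus E'})\,\partial_{E\setminus E'}f_2(\sigma).
\]
It shows that, for tuples without repetition, $F_\bi(t,\sigma)=\partial_\theta^\alpha\partial_\bi Q_tf(\sigma)$ satisfies
\begin{equation}\label{system}
\partial_tF_\bi=\sum_{k\notin\bi}c_k(\sigma^\bi)\big[F_\bi(\sigma^k)-F_\bi(\sigma)\big]+\sum_{r=1}^l\sum_jA_{ji_r}(\sigma^{\bi\setminus i_r})F_{\bi[r\to j]}+\mathcal G_\bi .
\end{equation}
The remainder $\mathcal G$ collects the terms in which a parameter derivative, or at least two spin derivatives, fall on $g_k$. It involves only pairs $(\alpha',l')$ that are \emph{lower} than $(\alpha,l)$: either $|\alpha'|<|\alpha|$ and $l'\le l+1$, or $\alpha'=\alpha$ and $l'<l$. It vanishes for $\alpha=0$, $l=1$. Its coefficients obey
\begin{equation}\label{coef}
\sum_{|E|=r}\|\partial_\theta^{\alpha}\partial_Eg_k\|_\infty\le C_{\alpha,r}.
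\end{equation}
Indeed, $\partial_Eg_k$ is an average of ordinary derivatives over the cube. The argument of $\tanh$ has first derivatives $O(B_{ki})$, second derivatives $O(a_{kij})$ and no others.

Let $\sigma(t)$ be the Glauber process, and let $\mathcal N_k$ count the flips of spin $k$. Define the \emph{tangent process} on tuples without repetition by
\begin{equation}\label{tangent}
dv_\bj=\sum_{r=1}^l\sum_iA_{j_ri}(\sigma^{\bj\setminus j_r})v_{\bj[r\to i]}\,dt+v_\bj\sum_{k\notin\bj}\Big(\frac{c_k(\sigma^\bj)}{c_k(\sigma)}-1\Big)(d\mathcal N_k-c_k\,dt),
\end{equation}
with left limits in the integrands. Set $v=0$ on the other tuples. In the product formula for $v_\bj F_\bj$, the last term turns the rate $c_k(\sigma)$ into $c_k(\sigma^\bj)$. The first term is adjoint to the second sum in \eqref{system}. Hence, if $v$ is started at time $t_0\le t$,
\begin{equation}\label{dual}
\E\big[v(t_0)\cdot F(t-t_0,\sigma(t_0))\big]=\E\big[v(t)\cdot F(0,\sigma(t))\big]+\int_{t_0}^t\E\big[v(t')\cdot\mathcal G(t-t',\sigma(t'))\big]dt'.
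\end{equation}

\begin{lemma}[The tangent process]\label{tan}
Fix $n\ge1$ and $0<\eps\le\kappa$. For $D$ large, $\theta\in U$, $l\le n$ and any random initial data,
\begin{align}
\E|v(t)|^2&\le Ce^{-4\kappa t}\,\E|v(0)|^2\qquad(l=1),\label{l2}\\
\max_\bj\|v_\bj(t)\|_{L^2}&\le Ce^{3n\eps t}\max_\bj\|v_\bj(0)\|_{L^2}.\label{linf}
\end{align}
\end{lemma}
\begin{proof}
Fix $T$, and first take deterministic $\sigma(0)$ and $v(0)\ne0$. Let $x$ solve \eqref{ode} from $\sigma(0)$, and put $v^\circ(t)=\Phi_t^{\otimes l}v(0)$. Let $\Gamma=\sum_{r\ge0}2^{-r}B^r$, which has row and column sums $2$. Define the weights $w=\Gamma^{\otimes l}(v(0)^2)$, the square being entrywise. We claim that, for tuples without repetition,
\begin{equation}\label{lln}
\E(v_\bj(t)-v^\circ_\bj(t))^2\le C_TD^{-1/2}w_\bj,\qquad t\le T.
\end{equation}
If $B_r$ denotes $B$ acting on the $r$th index, then $B_rw\le2w$. Jensen's and Gronwall's inequalities thus give $(v_\bj^\circ)^2\le C_Tw_\bj$.

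Let $\xi_k(t)$ be independent spins, started from $\sigma_k(0)$ and resampled at rate one with mean $g_k^\circ(t)$. Then $\E\xi_k=x_k$. Couple them to $\sigma$ with the same clocks and uniform variables, and let $d(t)=\max_k\PP(\sigma_k\ne\xi_k)$. The Efron--Stein inequality gives $\E|g_k(\xi)-g^\circ_k|\le CD^{-1/2}$. Therefore $\E|g_k(\sigma)-g_k^\circ|\le C(d+D^{-1/2})$, and by Gronwall's inequality,
\begin{equation}\label{chaos}
d(t)+\E|g_k(\sigma(t))-g_k^\circ(t)|\le C_TD^{-1/2}.
\end{equation}

Insert $v^\circ$ into the drift of \eqref{tangent} and subtract $\dot v^\circ$. For $i\ne j$ we have $A_{ji}=(1-g_j^2)(W_{ji}(\sigma)-1/N)+O(B_{ji}^2)$. Fix $r$, and write $j=j_r$ and $z_i=v^\circ_{\bj[r\to i]}$, so that $\sum_iB_{ji}z_i^2\le C_Tw_\bj$. There are three kinds of error.

First, the Taylor remainder, the diagonal entry, the excluded tuples and the flips on $\bj\setminus j_r$ give a sum $\sum_ie_iz_i$ with $|e_i|\le CB_{ji}$ and $\sum_i|e_i|\le C/D$. For the flips we use $\sum_ia_{jik}=P_{jk}\le1/D$. By Cauchy--Schwarz, the square of this sum is at most $C_Tw_\bj/D$.

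Second, replacing $g_j$ by $g_j^\circ$ gives an error of mean square at most $C_TD^{-1/2}w_\bj$, by \eqref{chaos}.

Third, replacing $W(\sigma)$ by $W(x)$ gives a bounded multiple of $\sum_kb_k(\sigma_k-x_k)$, where $b_k=\sum_ia_{jik}z_i$ is deterministic. We have
\[
\sum_kb_k^2\le C_Tw_\bj/D,\qquad\Big(\sum_k|b_k|\Big)^2\le C_Tw_\bj .
\]
Write $\sigma-x=(\xi-x)+(\sigma-\xi)$. Independence and \eqref{chaos} bound the mean square by $C_TD^{-1/2}w_\bj$.

The martingale in \eqref{tangent} has quadratic variation at rate at most $Cv_\bj^2\sum_{r,k}B_{kj_r}^2\le Cv_\bj^2/D$. Also $|A+\Id|\le CB$. Gronwall's inequality for $\max_\bj\E(v_\bj-v_\bj^\circ)^2/w_\bj$ now proves \eqref{lln}.

For random initial data, condition on them and combine \eqref{lln} with Lemma~\ref{flow}. The matrices $\Gamma_T$ and $\Gamma$ are deterministic. Hence, over time $T$, the quantities $(\E|v|^2)^{1/2}$ for $l=1$ and $\max_\bj\|v_\bj\|_{L^2}$ are multiplied by at most
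\[
C_\eps e^{-3\kappa T}+C_TD^{-1/4}\qquad\text{and}\qquad(C_\eps e^{2\eps T})^l+C_TD^{-1/4},
\]
respectively. Choose $T$, and then $D$, so large that these factors are at most $e^{-2\kappa T}$ and $e^{3n\eps T}$. Iteration with the Markov property gives the lemma.
\end{proof}

\begin{proposition}[Landau potential]\label{landau}
Fix $k\ge6$. There are a compact interval $\kI$ centred at $m_*$ and a neighbourhood of $\theta_0$ on which the following holds for $D$ large. Every $(\lambda,D)$-expander $G$ has a function $\phi_G(m;\theta)$, $m\in\kI$, such that:
\begin{enumerate}
\item[(i)] $\phi_G-hm$ does not depend on $h$, and $\phi_G-\phi_\theta\to0$ in $C^k$ jointly in $(m,\theta)$ as $D\to\infty$, uniformly in $G$;
\item[(ii)] for every possible value $m\in\kI$ of $m_N$,
\[
\sum_{\sigma:\ m_N=m}e^{H(\sigma)}=(1+o_N(1))\,\mathcal Z_G(K,J)\sqrt{1-\phi_G''(m)}\;e^{N\phi_G(m)}.
\]
Here $\mathcal Z_G>0$, and $o_N(1)\to0$ as $N\to\infty$, uniformly in $G$, $\theta$ and $m$.
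\end{enumerate}
\end{proposition}
\begin{proof}
Take $n=4k$ and $\eps=\kappa/(4n)$. By \eqref{dual} and \eqref{l2},
\begin{equation}\label{grad}
\max_\sigma|\nabla Q_tf|\le Ce^{-2\kappa t}\max_\sigma|\nabla f| .
\end{equation}
The gradient of the multi-affine extension of a function $f$ is an average of its gradients at the vertices of the cube. So the oscillation of $f$ is at most $2\sqrt N\max|\nabla f|$. Put $M_t(\theta)=Q_tm_N(\one)$ and $M_G(\theta)=\nu_\theta(m_N)$. We conclude that
\begin{equation}\label{fast}
|M_t-M_G|\le Ce^{-2\kappa t}.
\end{equation}

Start the process at $\one$ and fix $t$. For $|\alpha|+l\le n$, set
\[
b_{\alpha,l}(t_0)=\sum_\bi\big\|(\partial_\theta^\alpha\partial_\bi Q_{t-t_0}m_N)(\sigma(t_0))\big\|_{L^2},
\]
where the sum is over $l$-tuples. Then $b_{\alpha,l}(t)\le1$. In \eqref{dual}, choose $v_\bi(t_0)$ to be $F_\bi(t-t_0,\sigma(t_0))$ normalized in $L^2$. By \eqref{linf} and \eqref{coef},
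\[
b_{\alpha,l}(t_0)\le Ce^{3n\eps(t-t_0)}+C\int_{t_0}^te^{3n\eps(t'-t_0)}\sum_{(\alpha',l')\text{ lower}}b_{\alpha',l'}(t')\,dt'.
\]
Induction gives $b_{\alpha,l}(t_0)\le C(1+t-t_0)^Ce^{3n\eps(t-t_0)}$. Taking $l=0$ and $t_0=0$, we obtain
\begin{equation}\label{slow}
\|M_t\|_{C^{4k}(U)}\le Ce^{\kappa t}.
\end{equation}
We now use the interpolation inequality $\|f\|_{C^r}^2\le C\|f\|_{C^0}\|f\|_{C^{2r}}$ on $U$. With \eqref{fast} and \eqref{slow}, it gives $\|M_{t+1}-M_t\|_{C^{2k}}\le Ce^{-\kappa t/2}$. Hence $\|M_G\|_{C^{2k}}\le C$.

For $U$ small, $\phi_\theta(m)-(m-m_*)^2/2$ is uniformly concave. Let $M(\theta)$ be its maximizer. The solution of \eqref{ode} started at $\one$ converges to $M(\theta)\one$, uniformly on $U$. By \eqref{chaos} and \eqref{fast}, $M_G\to M$ uniformly as $D\to\infty$. By interpolation, the convergence holds in $C^k$.

Since $\partial_hM(\theta_0)=1$, the equation $M_G(K,J,y)=m$ defines $y=y_G(m;K,J)$ on a fixed neighbourhood of $(m_*,K_0,J_0)$. This function converges in $C^k$ to $\atanh m-Km^2-Jm+m-m_*$. Therefore
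\[
\phi_G(m;\theta)=\phi_\theta(m_*)+\int_{m_*}^m\big(h-y_G(z;K,J)+z-m_*\big)\,dz
\]
satisfies (i).

Let $e^{N\Lambda(y)}$ be the normalizing constant of $\nu=\nu_{K,J,y}$, so that $\Lambda'=M_G$. With $y=y_G(m)$, the sum in (ii) equals
\[
\exp\Big\{N\Big[(h-y)m+\tfrac12(m-m_*)^2+\Lambda(y)\Big]\Big\}\,\nu(m_N=m).
\]
The square bracket and $\phi_G$ have the same derivatives in $m$ and in $h$. They thus differ by a function of $(K,J)$. Also $1/\Lambda''(y)=1-\phi_G''(m)$. It remains to prove that $\nu(m_N=m)\sim\sqrt{2/(\pi N\Lambda''(y))}$.

The bounds on $\Lambda''$ and $\Lambda'''$ give, through moment generating functions, a uniform central limit theorem for $Y=Nm_N$ under $\nu$. We make it local by the exchangeable pair argument of R\"ollin and Ross \cite{RR}. Let $f_\pm=N^{-1}\sum_{j:\sigma_j=\mp1}c_j$. Reversibility gives
\[
\nu(f_+;Y=r)=\nu(f_-;Y=r+2),
\]
and the common mean of $f_\pm$ is at least $c$. We have $|\partial_if_\pm|\le C/N$ and
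\[
\Var_\nu f=\int_0^\infty\sum_j\nu\big((1-g_j^2)\,\partial_jf\,\partial_jQ_tf\big)\,dt .
\]
So \eqref{grad} gives $\Var_\nu f_\pm\le C/N$. By Cauchy--Schwarz, for each fixed $b>0$,
\[
\sum_{|r-Nm|\le b\sqrt N}|\nu(Y=r+2)-\nu(Y=r)|\le CN^{-1/2}(b+o_N(1))^{1/2}.
\]
Thus $\sqrt N\nu(Y=Nm)$ is within $C\sqrt b+o_N(1)$ of the average of $\sqrt N\nu(Y=r)$ over the possible values $r$ in this window. The central limit theorem evaluates that average. Letting $b\to0$ proves (ii).
\end{proof}

\subsection{The coexistence surface and completion of the proof}
\begin{proof}[Proof of Theorem~\ref{main}]
We first describe $p$ in a small box $U'\times U''$ around each $\theta_0\in\kP_R$. Here $U'$ contains $(K_0,J_0)$ and $U''$ contains $h_0$. The box and the required lower bound on $D$ do not depend on the sequence $(G_N)$. We may pass to subsequences, because the conclusions concern only $p$.

\emph{Regular points.} If $\theta_0\notin\kS\cup\gamma$, Proposition~\ref{susc} gives $c\le\partial_h^2p_N\le C$. So (c) holds in the part of the box inside $\kP_R$. It also holds for $|h|\ge R'$.

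\emph{Points of $\kS$.} The functions $N^{-1}\log Z^m$, $m\in\kM$, are uniformly Lipschitz. Let $p_1,p_2$ be their subsequential limits, with $p_1$ belonging to the smaller maximizer. By \eqref{phases}, $p=\max(p_1,p_2)$, and $p_2-p_1$ increases in $h$ with slope at least $c$. Each $\partial_hp_i$ is bi-Lipschitz in $h$ by Proposition~\ref{susc}.

At $h=h_0$, the difference $p_2-p_1$ is arbitrarily small if $U'$ is small and $D_0$ is large. It therefore has exactly one zero $S_\infty(K,J)$ in $U''$, which is Lipschitz in $(K,J)$. Statement (a) holds at this zero, and (c) holds at all other fields in $U''$.

\emph{Points of $\gamma$.} Apply Proposition~\ref{landau} with $k=6$, and let $\phi_\infty$ be a subsequential $C^5$ limit of $\phi_{G_N}$. By \eqref{conc}, in a small box $m_N$ lies in the middle half of $\kI$ except with probability $e^{-cN}$. By (ii), the maximizers of $\phi_\infty$ on $\kI$ are interior, and $p-\max_\kI\phi_\infty$ does not depend on $h$.

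By (i), we may assume that $-C\le\phi_\infty^{(4)}\le-1$ and $\frac12\le\partial_J\phi_\infty''\le2$. The function $\phi_\infty'''$ then has a unique zero $m_0(K,J)$, close to $m_*$. Put
\[
\mathcal A(K,J)=\phi_\infty''(m_0)=\max_\kI\phi_\infty''.
\]
This function is $C^1$, is close to $J-\tau(K)$, and has $\frac12\le\partial_J\mathcal A\le2$. Its zero set is a $C^1$ graph $J=\tau_\infty(K)$, which tends to that of $\tau$ as $D_0\to\infty$.

If $\mathcal A<0$, then $\phi_\infty''<0$ and (c) holds. If $\mathcal A=0$, the maximizer is unique, and it is degenerate only at the field $S_\infty$ for which $\phi_\infty'(m_0)=0$. Expanding the stationarity equation gives the first claim of (b), with $c_*=\phi_\infty^{(4)}(m_0)/24$.

If $\mathcal A>0$, we compare two branches as in \cite[Section~2.2]{CD}. The function $\phi_\infty''$ has two simple zeros $z_1<z_2$ and is positive between them. No maximizer lies in $[z_1,z_2]$. On each side there is at most one, and it is nondegenerate. The difference
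\[
\max_{m\ge z_2}\phi_\infty-\max_{m\le z_1}\phi_\infty
\]
increases strictly in $h$. It changes sign between the two fields at which $\phi'_\infty(z_1)=0$ and $\phi'_\infty(z_2)=0$. These fields lie in $U''$ if $U'$ is small and $D_0$ is large. So the difference has a unique zero $S_\infty(K,J)$, at which (a) holds, and (c) holds at all other fields in $U''$.

The zero is continuous by uniqueness. It is continuous up to $\mathcal A=0$, because there $z_1,z_2\to m_0$. Finally, $\mathcal A-\phi_\infty''(m_0+z)$ is comparable to $z^2$. Together with $m_1<z_1<z_2<m_2$ and $\int_{m_1}^{m_2}\phi_\infty''=0$, this shows that $m_2-m_1$ is comparable to $\sqrt{\mathcal A}$. This completes (b).

\emph{Gluing.} Above a given $(K_0,J_0)$ there is at most one point of $\kS\cup\gamma$. Take its box, of diameter less than $\eps_0$. Cover the remaining fields in $[-R',R']$ by finitely many regular boxes, and shrink $U'$. This describes $p$ for all $h$ over $U'$. Finitely many such sets $U'$ cover $\{2|K|\le J\le R\}$, which fixes $D_0$.

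The local descriptions agree on overlaps, since they are determined by $p$. We choose the sets $U'$ of the first two types at a positive distance from the graph of $\tau$. For large $D_0$, they lie on the same side of the graph of $\tau_\infty$. The critical boxes define $\tau_\infty$ on a neighbourhood of $[-27/64,27/64]$. Beyond that interval $\tau(K)<2|K|$, and we interpolate $\tau_\infty$ to $\tau$ outside the attractive region. The closure assertion follows from the continuity of $S_\infty$.
\end{proof}

\section{Fluctuations of the magnetization}\label{sec:fluct}
We say that $m_N$ has \emph{normal fluctuations} under a sequence of measures if $N\Var(m_N)$ stays between two positive constants and
\[
\frac{m_N-\E m_N}{\sqrt{\Var(m_N)}}\Rightarrow N(0,1).
\]

\begin{theorem}[Magnetization limit laws]\label{fluct}
In the setting of Theorem~\ref{main}, let $(K,J,h)\in\kP_R$.
\begin{enumerate}
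\item[(a)] If $(K,J,h)\notin\kS_\infty\cup\gamma_\infty$, then $m_N$ has normal fluctuations.
\item[(b)] If $(K,J,h)\in\kS_\infty$, there are $h_N\to h$ such that, for every $t\in\R$, at the field $h_N+t/N$,
\[
m_N\Rightarrow\frac{e^{tm_1}\delta_{m_1}+e^{tm_2}\delta_{m_2}}{e^{tm_1}+e^{tm_2}} .
\]
Conditioned to lie on either side of $(m_1+m_2)/2$, the magnetization has normal fluctuations.
\item[(c)] If $(K,J,h)\in\gamma_\infty$, there are $(J_N,h_N,x_N)\to(J,h,m(h))$ such that, at $(K,J_N,h_N)$,
\[
N^{1/4}(m_N-x_N)\Rightarrow Y_*,
\]
where $Y_*$ has density proportional to $e^{c_*x^4}$, with $c_*$ as in Theorem~\ref{main}(b).
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The phases $\mu^m$.} We first prove normal fluctuations under $\mu^m$, for parameters in $\kP_R$ converging within one of the noncritical boxes, or with $|h|>R'$. Consider the two replicas of Section~\ref{sec:nondeg}. By Proposition~\ref{susc}, the sum $N^{-1}\sum_\kC|\kC|^2$ over clusters is tight. For each $b>0$, uniform integrability gives
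\[
\PP\big(\max_\kC|\kC|>b\sqrt N\big)\le\frac1{b^2N}\sum_i\E\big[|\kC_i|;\,|\kC_i|>b\sqrt N\big]\to0 .
\]
Condition on $q$ and on the bonds. The signs of the clusters in the support of $s$ are independent and uniform, up to a reweighting by $e^{N\psi(\bar q+\bar s)+N\psi(\bar q-\bar s)}\le1$. This factor equals one when $|\bar q-m|\le\delta$ and $|\bar s|\le\delta$. By \eqref{phases} and Chebyshev's inequality, the reweighting is negligible in total variation. Lindeberg's theorem now shows that every limit law of $\sqrt N(m_N(\sigma)-m_N(\sigma'))$ is a mixture of centred Gaussians. Its fourth cumulant is therefore nonnegative.

Let $X$ be a subsequential limit of $\sqrt N(m_N-\E m_N)$, and put $\Psi(t)=\log\E e^{tX}$. Tilting by $t$ amounts to adding $t/\sqrt N$ to the field. Proposition~\ref{susc} thus gives convergence of all exponential moments, and $c\le\Psi''\le C$ on $\R$. The preceding paragraph also applies at the tilted field, and gives $\Psi^{(4)}(t)\ge0$ for every $t$. So $\Psi''$ is convex and bounded on $\R$, and hence constant. This means that $X$ is Gaussian.

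\emph{The critical boxes.} Here we use Proposition~\ref{landau}(ii). Near a nondegenerate maximizer of $\phi_\infty$, the functions $\phi_{G_N}$ are uniformly concave and have bounded third derivatives. Expand them around their local maximizers and compare the sums with integrals. This gives normal fluctuations conditionally on a neighbourhood of that maximizer. Values away from all maximizers have exponentially small probability. Together with the first part, this proves (a).

For (b), let $h_N$ be the unique field at which $\mu(m_N>(m_1+m_2)/2)=1/2$. Since $\partial_hp$ jumps from $m_1$ to $m_2$ at $h$, we have $h_N\to h$. The magnetization concentrates near $\{m_1,m_2\}$, by \eqref{phases} and Proposition~\ref{susc}, or by Proposition~\ref{landau}. Adding $t/N$ to the field reweights its law by $e^{tm_N}$, which gives the mixture. The two conditional measures are exponentially close in total variation to those treated above, so they have normal fluctuations.

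For (c), apply the construction of the critical point to $\phi_{G_N}$ in place of $\phi_\infty$. This gives $(J_N,h_N,x_N)$ at which the first three derivatives of $\phi_{G_N}$ vanish. Every subsequential limit of $(J_N,h_N,x_N,\phi^{(4)}_{G_N}(x_N))$ is determined by $p$, and equals $(J,h,m(h),24c_*)$. Hence
\[
N\big[\phi_{G_N}(x_N+N^{-1/4}x)-\phi_{G_N}(x_N)\big]\to c_*x^4
\]
locally uniformly. The left side is at most $-x^4/24$ as long as the argument lies in $\kI$. Proposition~\ref{landau}(ii), \eqref{conc} and dominated convergence finish the proof.
\end{proof}

\end{document}
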